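\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{On the Optimality of Replication in Fork-Join Storage with Full Access and Convex Decreasing Mean Residual Service Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which allocation of an integer storage budget lets a distributed storage system sustain the highest request rate, when requests wait in fork-join queues and the service times are independent, identically distributed and unaffected by chunk size. We prove that if all nodes are accessible and the mean residual service time is convex and nonincreasing, then replication is optimal among all allocations, uniform or not, for every number of nodes. This covers the shifted exponential, uniform and left-truncated normal laws, and the gamma and Weibull laws of shape at least one. For budgets of at least two files, replication is the only optimum unless the law is a (possibly shifted) exponential. Under the weaker assumption of a nondecreasing failure rate, it is within a factor $1.3$ of the optimum. For Pareto laws of finite mean, every coded quasi-symmetric allocation beats it. When the accessible nodes form a random subset of fixed size, we show that the exponential is the only law in our class for which replication stays optimal at all system parameters.
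\end{abstract}

\section{Introduction}
A distributed storage system (DSS) with room for $m$ times the size of a file can keep $m$ copies of the file, or it can encode the file and spread smaller chunks over more nodes. The choice affects how many download requests per unit time the system can handle before its queues grow without bound. This quantity, the service rate, is our subject.

Early work on storage allocation maximized the probability of recovering the file from a random set of nodes \cite{ldh12,sardari}. For exponential service times and an integer budget, Leong, Dimakis and Ho \cite{ldh11} showed that replication minimizes the mean delay among the allocations with equal chunks. Noori, Soljanin and Ardakani \cite{nsa} showed that it maximizes the average service rate among such allocations under two random access models. Models in which the service time scales with the chunk size were treated in \cite{ps,pns}. In \cite{nsa,ps,pns}, the rate of a set of nodes is the reciprocal of the mean time to serve a single request. This is the sustainable rate if a node that has delivered its chunk stays idle until the request is complete. Two extensions were proposed at the end of \cite{nsa}: non-exponential laws, notably the shifted exponential, and fork-join queues, in which such a node moves on to the next request.

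The fork-join model of coded storage is due to Joshi, Liu and Soljanin \cite{jls}. Its stability threshold is known for equal chunks with exponential service \cite{jls}, and for replication with any service law \cite{jsw}. For a code with general service times, the single-request rate is a lower bound, but the exact threshold is not known \cite{rbb}. Further stability results for systems with redundancy can be found in \cite{survey,stolyar,gip}. The obstacle is that the nodes start work on the same request at different times, and the joint law of these times is not available.

In this work we find the optimal allocation without finding that law. Our main result (Theorem~\ref{thm:main}) is that, for an integer budget and full access, replication has the highest service rate among all allocations whenever the mean residual service time is convex and nonincreasing. A comparison for a single request does not imply this, because codes gain from letting nodes move ahead and replication does not. For the shifted exponential law, that gain closes the gap exactly for every allocation with equal chunks. We also show what happens for heavy tails (Theorem~\ref{thm:pareto}) and under the two access models of \cite{nsa} (Theorems~\ref{thm:fixed} and~\ref{thm:prob}). In particular, the answer of \cite{nsa} for fixed-size access can be reversed by an arbitrarily small shift of the exponential law.

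The main step is a potential function of the times at which the nodes become free. From every state, it advances on average at least as much per request as a replicated system does. It is the Lov\'asz extension \cite{lovasz} of a set function, which we build from a renewal measure associated with the mean residual service time. Brown's theorem on concave renewal functions \cite{brown} gives this measure the shape that we need.

Section~\ref{sec:model} sets up the model and the problem. Section~\ref{sec:analysis} analyzes the service rate of a given set of nodes and constructs the potential. Section~\ref{sec:optimal} derives the optimal allocations, and Section~\ref{sec:conc} lists what remains open.

\section{System Model and Problem Definition}\label{sec:model}

\subsection{Storage Model}
A file of unit size is stored on the nodes $\cN=\{1,\dots,N\}$ with an integer budget $m$, where $2\le m\le N$. An \emph{allocation} is a vector $x\in[0,1]^N$ with $\sum_i x_i\le m$. We write $x(R)=\sum_{i\in R}x_i$. With a maximum distance separable code, a set $R$ of nodes can recover the file exactly when $x(R)\ge1$. No other code has more recovery sets.

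An allocation is \emph{quasi-symmetric} with parameter $\alpha\in\{1,2,\dots\}$ if $m\alpha$ nodes store $1/\alpha$ each. The case $\alpha=1$ is \emph{replication}, also called minimal spreading. The case $m\alpha=N$ is \emph{maximal spreading}.

\subsection{Data Access Model}
Requests are served by a set $\cA\subseteq\cN$ of accessible nodes. Under \emph{full access}, $\cA=\cN$. Under \emph{fixed-size access}, $\cA$ is a uniformly random subset of size $r$. Under \emph{probabilistic access}, each node is missing from $\cA$ independently with probability $p$. The set $\cA$ is drawn once and serves the whole stream of requests.

\subsection{Service Model}
Requests arrive as a Poisson process. Each one places a task in the first-come first-served queue of every node in $\cA$. When the nodes that have finished their tasks can recover the file, the request leaves and its other tasks are canceled at no cost.

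The service times $S_{ij}$ of request $j$ at node $i$ are independent copies of a random variable $S\ge0$. As in \cite{nsa}, they do not depend on $x_i$. Throughout, $S$ has a continuous distribution function $G$ and a finite mean $b$. Let $t_0$ and $t_1\le\infty$ be the endpoints of its support, and put
\[
\Gb=1-G,\qquad \Lambda=-\log\Gb,\qquad b_M=\int_0^\infty\Gb(t)^M\,dt\quad(M\ge1).
\]
For an integer $M$, the number $b_M$ is the mean of the smallest of $M$ service times. The \emph{mean residual service time} is $\ell(t)=\E[S-t\mid S>t]$. We write $G\in\cC$ if
\[
\ell\ \text{is convex and nonincreasing on}\ [t_0,t_1).
\]
A \emph{shifted exponential} law is that of a constant $\Delta\ge0$ plus an exponential variable of rate $\mu$. It has constant $\ell$, so it belongs to $\cC$. More examples follow Lemma~\ref{lem:renewal}.

\subsection{Problem Definition}
Let $\mu_x(\cA)$ be the supremum of the arrival rates at which the response times of the successive requests form a tight sequence. We set $\mu_x(\cA)=0$ if $x(\cA)<1$. Following \cite{nsa}, we average over the accessible set:
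\[
\mus(x)=\sum_{\cA\subseteq\cN}P(\cA)\,\mu_x(\cA).
\]
The problem is to maximize $\mus(x)$ over all allocations.

\section{Analysis of $\mu_x(\cA)$}\label{sec:analysis}
In this section we fix $\cA$, discard its empty nodes, and label the others $1,\dots,k$. Their total content is $M=x(\cA)\ge1$, which need not be an integer.

\subsection{The Saturated System}
If node $i$ would finish its task at time $y_i$, the request leaves at time
\[
Q(y)=\min\{t: x(\{i:y_i\le t\})\ge1\}.
\]
Suppose that all requests are present at time $0$. Let $D_j$ be the departure time of request $j$, and let $z_i(j)$ be the time at which node $i$ is done with it. Requests leave in order, so $D_0=z_i(0)=0$ and
\begin{equation}\label{eq:rec}
y_i(j)=z_i(j-1)+S_{ij},\qquad D_j=Q(y(j)),\qquad z_i(j)=\min\{y_i(j),D_j\}.
\end{equation}
Note that $D_j=\max_i z_i(j)=Q(z(j))$. The recursion is nondecreasing in the state and in the service times, and nonincreasing in $x$. It commutes with adding a constant to all coordinates. The first lemma is an instance of the saturation rule of Baccelli and Foss \cite{bf}.

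\begin{lem}\label{lem:sat}
There is a constant $c\in(0,b]$ such that $\E D_J/J\to c$ and $\E z_i(J)/J\to c$ for every $i$. Moreover, $\mu_x(\cA)=1/c$.
\end{lem}

\begin{IEEEproof}
Let $D_{l,J}$ be the time to serve requests $l+1,\dots,J$ when all nodes start together. By monotonicity this array is subadditive. Kingman's theorem \cite{kingman} gives $D_J/J\to c$ almost surely and in mean. Since $\sum_{j\le J}\min_iS_{ij}\le D_J\le\max_i\sum_{j\le J}S_{ij}$, we have $0<c\le b$. Unrolling \eqref{eq:rec} gives, almost surely,
\[
z_i(J)=\min_{0\le l\le J}\Bigl(D_l+\sum_{j=l+1}^JS_{ij}\Bigr)=\min_{0\le l\le J}\bigl(cl+b(J-l)\bigr)+o(J)=cJ+o(J).
\]
The variables $z_i(J)/J\le J^{-1}\sum_{j\le J}S_{ij}$ are uniformly integrable, so their means converge too.

Now let request $j$ arrive at time $a_j$, with arrival rate $\lambda$. Then $z_i(j-1)$ in \eqref{eq:rec} is replaced by $\max\{z_i(j-1),a_j\}$, and the new departure times satisfy $D'_j\ge D_j$. If $\lambda c>1$, then $D'_j-a_j\to\infty$. If $\lambda c<1$, choose $J$ with $\lambda\E D_J<J$. We have
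\[
D'_{(n+1)J}\le\max\{D'_{nJ},a_{(n+1)J}\}+D_{nJ,(n+1)J}.
\]
Thus batches of $J$ requests leave no later than the customers of a stable $GI/GI/1$ queue, and the response times are tight.
\end{IEEEproof}

We call $c$ the \emph{cycle time}. If every $x_i$ equals $1$, all nodes restart together after each request, and $c=b_k$.

Let $Y_{ij}=z_i(j)-z_i(j-1)$ be the time that node $i$ spends on request $j$. Define $V_{ij}$ by letting $z_i(j-1)+V_{ij}$ be the value of $Q(y(j))$ when $y_i(j)$ is replaced by $\infty$. Then $V_{ij}\in[t_0,\infty]$ is independent of $S_{ij}$, and
\begin{equation}\label{eq:Y}
Y_{ij}=\min\{S_{ij},V_{ij}\}.
\end{equation}
The task is finished if $S_{ij}\le V_{ij}$ and canceled otherwise.

\begin{lem}\label{lem:shift}
We have $\sum_ix_i\,\E\Lambda(Y_{ij})\ge1$ for every $j$. For a shifted exponential law,
\begin{equation}\label{eq:shift}
\mu_x(\cA)\le f(M),\qquad\text{where}\quad f(M)=\frac{\mu M}{1+\Delta\mu M}.
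\end{equation}
Both inequalities are equalities if $x_i=1/\alpha$ for all $i$, with $\alpha$ an integer.
\end{lem}

\begin{IEEEproof}
Since $\Lambda(S)$ is a unit exponential, $\E\Lambda(\min\{S,v\})=G(v)$ for every $v$. By \eqref{eq:Y}, the sum in the statement is therefore the mean total content of the nodes that finish request $j$. This content is at least $1$. For equal chunks it equals $1$ almost surely, since ties have probability zero. For a shifted exponential law, $\Lambda(Y_{ij})=\mu(Y_{ij}-\Delta)$. Averaging over $j$ and using Lemma~\ref{lem:sat} gives $\mu M(c-\Delta)\ge1$, with equality for equal chunks.
\end{IEEEproof}

For $\Delta=0$ and equal chunks the rate is $\mu k/\alpha$, which appears in \cite[Corollary~1]{nsa} as an upper bound on the single-request rate.

\subsection{A Renewal Measure}
We next measure time by the cumulative hazard $\Lambda$. The fact that laws in $\cC$ have a nondecreasing failure rate is known \cite{kl}.

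\begin{lem}\label{lem:renewal}
Let $G\in\cC$. Then $\Lambda$ is convex, and its restriction to $[t_0,t_1)$ has a concave increasing inverse $\varphi:[0,\infty)\to[t_0,t_1)$. Put $\eps(u)=\ell(\varphi(u))$. There is a measure $U(ds)=a\,\delta_0(ds)+\rho(s)\,ds$ on $[0,\infty)$, with $a>0$ and with $\rho\ge0$ nonincreasing and locally integrable, such that
\begin{equation}\label{eq:renewal}
\int_{[0,v]}\eps(v-s)\,U(ds)=1\qquad(v\ge0).
\end{equation}
\end{lem}

\begin{IEEEproof}
All derivatives are right derivatives. From $\Gb(t)\ell(t)=\int_t^\infty\Gb$, the failure rate on $(t_0,t_1)$ is $h=\Lambda'=(1+\ell')/\ell$. It is nonnegative, so it is nondecreasing by the assumptions on $\ell$. It is then positive, because $\Lambda(t)>0$ for all $t>t_0$. This proves the claims about $\Lambda$ and $\varphi$. Also
\begin{equation}\label{eq:logeps}
(\log\eps)'(u)=\frac{\ell'}{1+\ell'}(\varphi(u)),
\end{equation}
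so $\eps$ is continuous, nonincreasing and log-convex.

Let $F=1-\eps/\eps(0)$, a possibly defective distribution function, and let $U=\eps(0)^{-1}\sum_{n\ge0}F^{*n}$. Conditioning on the last renewal in $[0,v]$ gives \eqref{eq:renewal}. Brown's theorem \cite{brown} states that a distribution on $[0,\infty)$ with a log-convex survival function has a concave renewal function. If $F$ is defective, apply it to the survival function $e^{-\eta u}(1-F(u))$ and let $\eta\downarrow0$. The renewal functions converge pointwise by dominated convergence. In either case $U([0,s])$ is concave, and it is continuous because $F$ is. This gives the stated form with $a=1/\eps(0)$.
\end{IEEEproof}

The identity $\int_t^\infty\Gb=\Gb(t)\ell(t)$ now reads
\begin{equation}\label{eq:tail}
\int_u^\infty e^{-v}\varphi'(v)\,dv=e^{-u}\eps(u).
\end{equation}
This also yields a test for membership in $\cC$. Suppose that $S=\varphi(E)$, where $E$ is a unit exponential and $\varphi'$ is positive, nonincreasing and log-convex. Then $\eps(u)=\int_0^\infty e^{-v}\varphi'(u+v)\,dv$ has the same properties, and \eqref{eq:logeps} shows that $G\in\cC$. Since $(\log\varphi')'=(1/h)'\circ\varphi$, it suffices that $1/h$ be convex and nonincreasing. Up to location and scale, $1/h(t)$ equals
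\[
t^{1-\theta},\qquad\int_0^\infty(1+s/t)^{\theta-1}e^{-s}\,ds,\qquad\int_0^\infty e^{-ts-s^2/2}\,ds,\qquad 1-t
\]
for the Weibull law of shape $\theta$, the gamma law of shape $\theta$, the left-truncated normal law and the uniform law, respectively. For $\theta\ge1$, all four are convex and nonincreasing; in the two integrals, the integrand is log-convex and nonincreasing in $t$. So these laws and their shifts belong to $\cC$.

For a finite linear combination $\psi$ of functions $e^{-\lambda s}$ with $\lambda>0$, define
\[
\cL\psi=-\int_{[0,\infty)}\psi'(s)\,U(ds).
\]

\begin{lem}\label{lem:L}
Let $G\in\cC$. If $\psi(s)\le\psi(0)$ for all $s\ge0$, then $\cL\psi\ge0$. For $M>1$, we have $\cL e^{-Ms}=(M-1)/(b-b_M)$.
\end{lem}

\begin{IEEEproof}
For $y>0$, the set $\{\rho>y\}$ is an interval from $0$ to some $s_y\in[0,\infty]$. Hence
\[
\cL\psi=-a\psi'(0)+\int_0^\infty[\psi(0)-\psi(s_y)]\,dy\ge0.
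\]
Taking Laplace transforms in \eqref{eq:renewal} gives $\cL e^{-Ms}=1/\int_0^\infty e^{-Mu}\eps(u)\,du$. By \eqref{eq:tail} and Fubini's theorem,
\[
(M-1)\int_0^\infty e^{-Mu}\eps(u)\,du=\int_0^\infty(e^{-v}-e^{-Mv})\varphi'(v)\,dv=b-b_M.
\]
\end{IEEEproof}

\subsection{The Potential}\label{sec:potential}
In this subsection $G\in\cC$, and we assume one of the following:
\begin{itemize}
\item[(A)] $M\ge2$ is an integer, and $x_1,\dots,x_k\in(0,1]$ are arbitrary;
\item[(B)] $x_i=1/\alpha$ for all $i$, where $\alpha<k$ is an integer.
\end{itemize}
Put $\kappa=M-1$. In both cases $x_i\le\kappa$ for every $i$. If $R$ is the set of nodes that have not yet delivered, the amount of data still missing is
\[
g(R)=(x(R)-\kappa)_+.
\]
Let $R_s=\{i\in R:E_i>s\}$, where the $E_i$ are independent unit exponentials. Define
\[
\gamma_R(s)=\E g(R_s),\qquad \nu(R)=\cL\gamma_R,\qquad Z=\nu(\{1,\dots,k\}).
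\]
As $g$ vanishes on sets with at most one element, $\gamma_R$ is a polynomial in $e^{-s}$ with no constant or linear term.

\begin{lem}\label{lem:nu}
The set function $\nu$ has the following properties.
\begin{itemize}
\item[(i)] It is nondecreasing, and $\nu(R)=0$ if $x(R)\le\kappa$.
\item[(ii)] If $R\subseteq R'$, $x(R)\ge\kappa$ and $i\notin R'$, then $\nu(R\cup\{i\})-\nu(R)\ge\nu(R'\cup\{i\})-\nu(R')$.
\item[(iii)] $Z\ge\kappa/(b-b_M)$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
If $x(R)\le\kappa$, then $\gamma_R=0$. For $i\notin R$, let $d_i(R)=g(R\cup\{i\})-g(R)$. This is nonnegative and nondecreasing in $R$, and it equals $x_i$ once $x(R)\ge\kappa$. The function
\[
\gamma_{R\cup\{i\}}(s)-\gamma_R(s)=e^{-s}\,\E d_i(R_s)
\]
is largest at $s=0$, so Lemma~\ref{lem:L} gives (i). In the setting of (ii), the function $e^{-s}\E[d_i(R_s)-d_i(R'_s)]$ is nonpositive and vanishes at $s=0$. So Lemma~\ref{lem:L} gives (ii).

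Let $R=\{1,\dots,k\}$, so that $\gamma_R(0)=1$. By Lemma~\ref{lem:L}, (iii) follows if $\gamma_R(s)\le e^{-Ms}$. In case (A), note that
\[
\gamma_R(s)=\E\Bigl(1-\sum_ix_i\I\{E_i\le s\}\Bigr)_+
\]
is convex in $x$. The vertices of the polytope $\{x\in[0,1]^k:\sum_ix_i=M\}$ are the $0$--$1$ vectors with $M$ ones, and at each of them the value is $e^{-Ms}$. In case (B), $g$ takes values in the multiples of $1/\alpha$ between $0$ and $1$. Hence
\[
-\gamma_R'(s)=\E\bigl[(\kappa+g(R_s))\,\I\{g(R_s)>0\}\bigr]\ge M\gamma_R(s),
\]
which gives the same bound.
\end{IEEEproof}

The next lemma replaces each set $R$ by a single random number. Define
\[
H(\xi)=\int_{[0,\xi)}e^{\xi-s}\,U(ds)\quad(\xi>0),\qquad H(\xi)=0\quad(\xi\le0).
\]
The function $H$ is strictly increasing on $[0,\infty)$.

\begin{lem}\label{lem:xi}
There are random variables $\xi_R\in[0,\infty)$ on one probability space, with $\xi_R\le\xi_{R'}$ whenever $R\subseteq R'$, such that
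\begin{equation}\label{eq:xi}
\E\nu(R_u)=\kappa\,\E H(\xi_R-u)\qquad(u\ge0).
\end{equation}
If $R\subsetneq R'$ and $x(R)\ge\kappa$, then $\Prob(\xi_R\le s<\xi_{R'})>0$ for all but finitely many $s>0$.
\end{lem}

\begin{IEEEproof}
Removing $i$ from $R$ lowers $g(R)$ by $\min\{x_i,g(R)\}$. Therefore
\[
\sigma_R(s):=-\gamma_R'(s)-\gamma_R(s)=\E q(R_s),\qquad\text{where}\quad q(R)=\sum_{i\in R}\min\{x_i,g(R)\}-g(R).
\]
For $j\notin R$, the same observation gives
\[
q(R\cup\{j\})=\sum_{i\in R}\min\{x_i,g(R\cup\{j\})\}-g(R)\ge q(R).
\]
Also $q(\emptyset)=0$ and $q(R)\le x(R)-g(R)\le\kappa$. So $\sigma_R(s)/\kappa$ lies in $[0,1]$, is nondecreasing in $R$, and decreases continuously to $0$ in $s$. Take one variable $\omega$, uniform on $(0,1)$, and put $\xi_R=\inf\{s\ge0:\sigma_R(s)\le\kappa\omega\}$. These variables are ordered as claimed, and $\Prob(\xi_R>s)=\sigma_R(s)/\kappa$.

Since $(e^s\gamma_R)'=-e^s\sigma_R$ and $e^s\gamma_R(s)\to0$, we have
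\begin{equation}\label{eq:gamma}
\gamma_R(s)=\int_s^\infty e^{v-s}\sigma_R(v)\,dv=\kappa\,\E(e^{\xi_R-s}-1)_+.
\end{equation}
Thus $-\gamma_R'(s)=\kappa\,\E[e^{\xi_R-s}\I\{\xi_R>s\}]$. Thinning twice gives $\E\gamma_{R_u}(s)=\gamma_R(u+s)$, and applying $\cL$ yields \eqref{eq:xi}.

In the last claim, $\gamma_{R'}(0)>\gamma_R(0)$. By \eqref{eq:gamma}, the nonnegative function $\sigma_{R'}-\sigma_R$ is not identically zero. It is a polynomial in $e^{-s}$, so it has finitely many zeros.
\end{IEEEproof}

The potential of a vector $y\in\mathbb{R}^k$ is
\[
\Phi(y)=\int_{-\infty}^\infty\bigl[\nu(\{i:y_i>t\})-Z\,\I\{t<0\}\bigr]\,dt.
\]
It is nondecreasing, $\Phi(0)=0$, and adding $t$ to every coordinate adds $Zt$ to it. In particular, it is Lipschitz. For $t\ge Q(y)$, the set $\{i:y_i>t\}$ has content at most $\kappa$, so $\nu$ vanishes on it. Hence cancellation does not change the potential:
\begin{equation}\label{eq:clip}
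\Phi(y(j))=\Phi(z(j))\le ZD_j.
\end{equation}

Call $z\in\mathbb{R}^k$ a \emph{state} if the set $L$ of indices at which $z$ is largest has $x(L)>\kappa$. Each $z(j)$ is a state, because the nodes that finish strictly before $D_j$ have content less than $1$. The \emph{spread} of $z$ is $W(z)=\max_iz_i-\min_iz_i$. The following drift inequality is the core of the paper.

\begin{lem}\label{lem:drift}
Let $z$ be a state, and let $\mathbf{S}$ be a vector of $k$ independent service times. Then
\begin{equation}\label{eq:drift}
\E\Phi(z+\mathbf{S})\ge\Phi(z)+bZ-\kappa.
\end{equation}
The inequality is strict if $0<W(z)<t_1-t_0$ and $G$ is not a shifted exponential.
\end{lem}

\begin{IEEEproof}
We may assume that $z=-w$, where $w_1\ge\dots\ge w_l>0$ and $w_i=0$ on $L=\{l+1,\dots,k\}$. Thus $w_i$ is the head start of node $i$.

\emph{Step 1: head starts as random deletions.}
For $t<t_1$, put $\pi_i(t)=\Gb(t+w_i)/\Gb(t)\in[0,1]$. This is nonincreasing in $t$ because $\Lambda$ is convex. Take independent variables $\omega_i$, uniform on $(0,1)$ and independent of everything else, and set
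\[
R(t)=\{i:\omega_i\le\pi_i(t)\}.
\]
These sets decrease with $t$ and contain $L$. Put $R(t)=L$ for $t\ge t_1$. For each $t<t_1$, the set $\{i:z_i+S_i>t\}$ has the same law as the thinned set $R(t)_{\Lambda(t)}$.

For $i\le l$, let $\beta_i=\nu(\{i,\dots,k\})-\nu(\{i+1,\dots,k\})$. Then
\[
Z=\nu(L)+\sum_{i\le l}\beta_i,\qquad\Phi(z)=-\sum_{i\le l}\beta_iw_i.
\]
Given $R\supseteq L$, add the elements of $R\setminus L$ to $L$ in decreasing order. Lemma~\ref{lem:nu}(ii) gives $\nu(R)\ge\nu(L)+\sum_{i\in R\setminus L}\beta_i$. Hence
\[
\Gb(t)\,\E\nu(R(t))\ge\nu(L)\Gb(t)+\sum_{i\le l}\beta_i\Gb(t+w_i).
\]
Since $\int[\Gb(t+w_i)-\I\{t<0\}]\,dt=b-w_i$, integration gives
\[
\int_{-\infty}^\infty\bigl[\Gb(t)\,\E\nu(R(t))-Z\,\I\{t<0\}\bigr]\,dt\ge\Phi(z)+bZ.
\]
Subtract the integral that defines $\E\Phi(z+\mathbf{S})$. The two integrands agree outside $(t_0,t_1)$, so
\begin{equation}\label{eq:loss}
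\Phi(z)+bZ-\E\Phi(z+\mathbf{S})\le\int_{t_0}^{t_1}\E\bigl[\Gb(t)\nu(R(t))-\nu(R(t)_{\Lambda(t)})\bigr]\,dt.
\end{equation}

\emph{Step 2: reduction to one decreasing path.}
Take the variables of Lemma~\ref{lem:xi} independent of the $\omega_i$, and put $\xi(u)=\xi_{R(\varphi(u))}$. This random function of $u$ is nonincreasing. Substituting $t=\varphi(u)$ and using \eqref{eq:xi}, the right side of \eqref{eq:loss} becomes
\begin{equation}\label{eq:path}
\kappa\,\E\int_0^\infty K(u,\xi(u))\,\varphi'(u)\,du,
\end{equation}
where
\[
K(u,\xi)=e^{-u}H(\xi)-H(\xi-u)=\int_{[(\xi-u)_+,\,\xi)}e^{\xi-u-s}\,U(ds)\ge0.
\]
For a constant $\xi\ge0$, Fubini's theorem, \eqref{eq:tail} and \eqref{eq:renewal} give
\begin{equation}\label{eq:const}
\int_0^\infty K(u,\xi)\varphi'(u)\,du=\int_{[0,\xi)}e^{\xi-s}\int_{\xi-s}^\infty e^{-u}\varphi'(u)\,du\;U(ds)=\int_{[0,\xi)}\eps(\xi-s)\,U(ds)\le1.
\end{equation}

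\emph{Step 3: a constant path is worst.}
For $0\le\xi\le u$, we have $K(u,\xi)=e^{-u}H(\xi)$, which is strictly increasing in $\xi$. For $\xi>u$, we have $K(u,\xi)=\int_0^ue^{v-u}\rho(\xi-v)\,dv$, which is nonincreasing in $\xi$. Let $\xi^*=\inf\{u\ge0:\xi(u)\le u\}$, which is finite. As the path is nonincreasing,
\[
\xi(u)\ge\xi^*>u\quad\text{for }u<\xi^*,\qquad\qquad\xi(u)\le\xi^*<u\quad\text{for }u>\xi^*.
\]
In both ranges $K(u,\xi(u))\le K(u,\xi^*)$. By \eqref{eq:const}, the integral in \eqref{eq:path} is at most $1$ for every outcome. This proves \eqref{eq:drift}.

\emph{Step 4: strictness.}
Let $w_1=W(z)\in(0,t_1-t_0)$. If $\pi_1$ is constant on $(t_0,t_1)$, its value is $\Gb(t_0+w_1)>0$. This forces $t_1=\infty$ and $h(t+w_1)=h(t)$ for all $t>t_0$. The monotone function $h$ is then constant, so $G$ is a shifted exponential.

Otherwise there are $0<u_1<u_2$ with $\pi_1(\varphi(u_1))>\pi_1(\varphi(u_2))$. With positive probability, $R(\varphi(u_2))\subsetneq R(\varphi(u_1))$. By the last claim of Lemma~\ref{lem:xi}, there is $s\in(0,u_1)$ such that $\xi(u_2)\le s<\xi(u_1)$ with positive probability. On that event $\xi^*\ge\min\{u_1,\xi(u_1)\}>s$, so $K(u,\xi(u))<K(u,\xi^*)$ for all $u>\max\{u_2,\xi^*\}$. Since $\varphi'>0$, the quantity \eqref{eq:path} is less than $\kappa$.
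\end{IEEEproof}

\begin{corol}\label{cor:bound}
If $G\in\cC$ and (A) or (B) holds, then $\E D_J\ge Jb_M$ for every $J$. In case (B),
\begin{equation}\label{eq:sandwich}
\frac{1}{\varphi(\alpha/k)}\le\mu_x(\cA)\le\frac{1}{b_{k/\alpha}}.
\end{equation}
\end{corol}

\begin{IEEEproof}
By \eqref{eq:clip} and Lemma~\ref{lem:drift}, $Z\,\E D_J\ge\E\Phi(z(J))\ge J(bZ-\kappa)$. Lemma~\ref{lem:nu}(iii) gives $Z>0$ and $b-\kappa/Z\ge b_M$. This proves the first claim and the upper bound. In case (B), Lemma~\ref{lem:shift} says that the average of $\E\Lambda(Y_{ij})$ over $i\le k$ and $j\le J$ is $\alpha/k$. By Jensen's inequality, the average of $\E Y_{ij}$ is at most $\varphi(\alpha/k)$. That average tends to $c$.
\end{IEEEproof}

For the Weibull law of shape $\theta\ge1$, the ratio of the two bounds in \eqref{eq:sandwich} is $1/\Gamma(1+1/\theta)<1.13$, whatever $k$ and $\alpha$ are.

\subsection{Recurrence of Moderate Spreads}
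To use the strict part of Lemma~\ref{lem:drift}, we need the spread $W_j=W(z(j))$ to be neither small nor large for a positive fraction of the requests. The next lemma does not assume $G\in\cC$.

\begin{lem}\label{lem:rec}
Suppose that $G$ is strictly increasing on $(t_0,t_1)$, that some $x_i<1$, and that $c<b$. If $0<5d<t_1-t_0$, then
\[
\liminf_{J\to\infty}\frac1J\sum_{j<J}\Prob(d\le W_j\le5d)>0.
\]
\end{lem}

\begin{IEEEproof}
Let $X_j=\min_i\sum_{l=j+1}^{j+T}S_{il}$, which is independent of $W_j$. By \eqref{eq:rec},
\[
\min_iz_i(j+T)-\min_iz_i(j)\ge\min\{X_j,W_j\}.
\]
Since $\E X_0/T\to b>c$, we can fix $T$ and $B$ with $\tau:=\E\min\{X_0,B\}>cT$. Summing over $j=0,T,\dots,(n-1)T$ gives
\[
\tau\sum_{l<n}\Prob(W_{lT}>B)\le\E D_{nT}=cnT+o(n).
\]
So the expected number of indices $j<J$ with $W_j\le B$ grows linearly in $J$. It remains to show that, from any state with spread $W\le B$, the spread enters $[d,5d]$ within a bounded number of steps with probability bounded away from zero. Normalize $\max_iz_i=0$, and subtract $t_0$ from all service times. This does not affect spreads.

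If $W<d$, let one node with $x_i<1$ draw its service time in $[0,d]$, and let the others draw theirs in $[3d,4d]$. That node finishes in $(-d,d]$, and the request leaves in $(2d,4d]$. The new spread lies in $[d,5d]$.

If $W>5d$, let the nodes with $z_i<-W+2d$ draw in $[2d,3d]$, and let the others draw in $[0,d]$. The smallest coordinate moves into $[-W+2d,-W+3d]$, and the request leaves in $[0,d]$. The new spread lies in $[W-3d,W-d]$. At most $\lceil B/d\rceil$ such steps bring it into $[d,5d]$.

Each of these steps has probability at least a positive constant that does not depend on the state.
\end{IEEEproof}

\section{Optimal Storage Allocation}\label{sec:optimal}

\subsection{Full Access}
We can now prove the main result.

\begin{theo}\label{thm:main}
Let $G\in\cC$, let $2\le m\le N$ be integers, and assume full access. Every allocation $x$ satisfies
\[
\mus(x)\le\frac{1}{\E\min\{S_1,\dots,S_m\}},
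\]
where $S_1,\dots,S_m$ are independent service times, and replication attains this bound. Replication also minimizes the mean time to clear a backlog of $J$ requests, for every $J$. If $G$ is not a shifted exponential, replication is the only allocation that maximizes $\mus$, up to the choice of the $m$ nodes.
\end{theo}

\begin{IEEEproof}
For replication, $\E D_J=Jb_m$. Let $x$ be any other allocation. If its total is less than $m$, add new nodes, each with content less than $1$, until the total is $m$. This can only decrease each $D_J$. After discarding the empty nodes we are in case (A), and some $x_i<1$. Corollary~\ref{cor:bound} gives $\E D_J\ge Jb_m$, and Lemma~\ref{lem:sat} gives the bound on $\mus(x)$.

Suppose that $G$ is not a shifted exponential. We show that $c>b_m$. As $b>b_m$, we may assume $c<b$. Fix $d$ as in Lemma~\ref{lem:rec}. The states with $\max_iz_i=0$ and spread in $[d,5d]$ form a compact set. On this set, the difference between the two sides of \eqref{eq:drift} is continuous and positive, so it is at least some $\delta>0$. Therefore
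\[
Z\,\E D_J\ge J(bZ-\kappa)+\delta\sum_{j<J}\Prob(d\le W_j\le5d).
\]
Lemma~\ref{lem:rec} gives $c>b-\kappa/Z\ge b_m$.
\end{IEEEproof}

Every law with a nondecreasing failure rate, meaning that $\Lambda$ is convex, can be compared with a law in $\cC$.

\begin{corol}\label{cor:ifr}
Assume full access and a nondecreasing failure rate. No allocation has a service rate more than $1.3$ times that of replication.
\end{corol}

\begin{IEEEproof}
Write $S=\varphi(E)$ with $E$ a unit exponential. As $\varphi$ is concave and increasing, $\varphi(u)=t_0+\int\min\{u,s\}\,\eta(ds)$ for a measure $\eta$ on $(0,\infty]$. Let
\[
\tilde\varphi(u)=t_0+\int s(1-e^{-u/s})\,\eta(ds)\le\varphi(u),
\]
where integrands at $s=\infty$ are read as limits. The derivative $\int e^{-u/s}\eta(ds)$ is positive, nonincreasing and log-convex, so the law of $\tilde\varphi(E)$ is in $\cC$. By monotonicity and Theorem~\ref{thm:main},
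\[
\frac1{\mus(x)}\ge\E\tilde\varphi(E/m)=t_0+\int\frac{s}{1+ms}\,\eta(ds),\qquad\text{while}\qquad b_m=t_0+\int\frac{1-e^{-ms}}{m}\,\eta(ds).
\]
With $y=ms$, the ratio of the integrands is $(1+1/y)(1-e^{-y})$. It is largest at the unique positive root of $e^y=1+y+y^2$. This root exceeds $1.78$, and the value there is $1+y/(1+y+y^2)<1.3$.
\end{IEEEproof}

Some condition on the law is needed in Theorem~\ref{thm:main}. For the Pareto law $\ell$ is linear and increasing, and the comparison is reversed.

\begin{theo}\label{thm:pareto}
Assume full access, and let $\Gb(t)=(t_0/t)^\theta$ for $t\ge t_0>0$, where $\theta>1$. Every quasi-symmetric allocation with $\alpha\ge2$ has a strictly higher service rate than replication.
\end{theo}

\begin{IEEEproof}
Here $\ell(t)=t/(\theta-1)$, so \eqref{eq:Y} gives
\[
(\theta-1)(b-\E Y_{ij})=\E\bigl[V_{ij}\,\I\{S_{ij}>V_{ij}\}\bigr].
\]
A canceled task has $V_{ij}=(D_j-D_{j-1})+w_{ij}$, where $w_{ij}=D_{j-1}-z_i(j-1)\ge0$. Exactly a fraction $1-1/m$ of the $m\alpha$ tasks of each request is canceled. Average over $i$ and $j$, and use $(\theta-1)b=(\theta-1/m)b_m$. This gives
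\begin{equation}\label{eq:pareto}
\Bigl(\theta-\frac1m\Bigr)(b_m-c)=\lim_{J\to\infty}\frac1{m\alpha J}\sum_{j\le J}\sum_i\E\bigl[w_{ij}\,\I\{S_{ij}>V_{ij}\}\bigr].
\end{equation}
Hence $c\le b_m<b$, and Lemma~\ref{lem:rec} applies with $d=1$. Suppose that $1\le W_{j-1}\le5$. A node with $w_{ij}=W_{j-1}$ is canceled if its service time exceeds $t_0+6$ and all the others are at most $t_0+1$. This event has a fixed positive probability, so the limit in \eqref{eq:pareto} is positive.
\end{IEEEproof}

\subsection{Fixed-Size Access Model}
Under random access, the number of accessible copies fluctuates. For exponential service this costs nothing on average. For every other law in $\cC$, it can outweigh the advantage of replication.

\begin{theo}\label{thm:fixed}
Consider fixed-size access with a given integer $m\ge2$.
\begin{itemize}
\item[(i)] Let $G\in\cC$. Replication maximizes $\mus$ over all allocations for every $N\ge m$ and every $r$ if and only if $G$ is exponential with no shift.
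\item[(ii)] Let $G$ be a shifted exponential, let $N=m\alpha$ with an integer $\alpha\ge2$, and let $\alpha\le r\le N$. Then maximal spreading maximizes $\mus$ over all allocations, and its rate is $(\Delta+\alpha/(\mu r))^{-1}$. It is strictly better than replication if $\Delta>0$ and $r<N$.
\end{itemize}
\end{theo}

\begin{IEEEproof}
The function $f$ in \eqref{eq:shift} is concave and increasing on $[0,\infty)$, with $f(0)=0$. So for a shifted exponential law,
\begin{equation}\label{eq:jensen}
\mus(x)\le\E f(x(\cA))\le f(mr/N).
\end{equation}
By Lemma~\ref{lem:shift}, the first inequality is an equality for replication. If $\Delta=0$, so is the second. This proves one direction of (i).

In (ii), maximal spreading has $x(\cA)=r/\alpha\ge1$ for every $\cA$, so it attains $f(mr/N)$. If $\Delta>0$ and $r<N$, then $f$ is strictly concave and the number of accessible copies under replication is not constant. The second inequality in \eqref{eq:jensen} is then strict for replication.

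Finally, let $G\in\cC$ not be exponential, and take $N=2m$ and $r=2$. Under maximal spreading both accessible nodes are needed, so no task is canceled and the rate is $1/b$. Under replication, the number $k$ of accessible copies has mean $1$ and equals $2$ with positive probability. By concavity, $2\varphi(u/2)\ge\varphi(u)+\varphi(0)$, with equality for all $u$ only if $\varphi$ is affine. Since $\varphi(0)\ge0$ and $\varphi$ is not a multiple of $u$, this gives $2b_2>b$. The rate of replication is therefore
\[
\frac{\Prob(k=1)}{b}+\frac{\Prob(k=2)}{b_2}<\frac{\E k}{b}=\frac1b.
\]
\end{IEEEproof}

For example, take $\Delta=\mu=1$, $N=4$ and $m=2$. With $r=4$, replication and maximal spreading both have rate $2/3$. With $r=2$, their rates are $4/9$ and $1/2$, respectively.

\subsection{Probabilistic Access Model}
The uniqueness in Theorem~\ref{thm:main} shows that replication remains optimal when access failures are rare enough.

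\begin{theo}\label{thm:prob}
Consider probabilistic access, with $G\in\cC$ and integers $2\le m\le N$.
\begin{itemize}
\item[(i)] If $G$ is not a shifted exponential, there is $p_0=p_0(G,m,N)>0$ such that, for $p<p_0$, replication is the only allocation that maximizes $\mus$.
\item[(ii)] If $G$ is exponential with no shift, replication maximizes $\mus$ over all allocations for every $p$.
\item[(iii)] If $G$ is a shifted exponential with $\Delta>0$, and $N\ge2m$, then replication is not optimal for any sufficiently small $p>0$.
\end{itemize}
\end{theo}

\begin{IEEEproof}
The rate $\mu_x(\cN)$ depends on $x$ only through its family of recovery sets, so it takes finitely many values. In (i), Theorem~\ref{thm:main} thus gives $\mu^*<1/b_m$ such that $\mu_x(\cN)\le\mu^*$ for every $x$ other than replication. By monotonicity, $\mus(x)\le\mu^*$. Replication has rate at least $(1-p)^m/b_m$, which exceeds $\mu^*$ for small $p$.

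In (ii), Lemma~\ref{lem:shift} gives $\mus(x)\le\mu\,\E x(\cA)\le\mu m(1-p)$, with equality for replication.

In (iii), the same lemma shows that the quasi-symmetric allocation with parameter $\alpha$ has rate
\[
f(m)-pm\alpha\bigl[f(m)-f(m-1/\alpha)\bigr]+O(p^2).
\]
By strict concavity of $f$, the first-order loss is smaller for $\alpha=2$ than for $\alpha=1$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For an integer budget, full access and a convex nonincreasing mean residual service time, replication sustains the highest request rate of all allocations in a fork-join storage system. The proof does not need the stationary law of the queues, and it holds for every system size. The conclusion is reversed for Pareto service. Within our class, only the exponential law keeps it under every fixed-size access model.

We have not proved that replication is exactly optimal under full access for every law with a nondecreasing failure rate. Corollary~\ref{cor:ifr} gives a factor $1.3$, and we expect the true factor to be $1$. Other open cases are the optimal allocation for general laws at intermediate failure probabilities, systems in which each request draws its own accessible set, and service times that depend on the chunk size.

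\end{document}
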